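# HOW MUCH CAN SCHEDULING REDUCE THE MEAN DELAY IN A MARKOVIAN QUEUEING NETWORK?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the average number of jobs in an open multiclass queueing network with Poisson arrivals, exponential service times and $J$ stations with loads $\rho_j<1$. We prove a lower bound, valid for every non-anticipating scheduling policy, which grows with the number of heavily loaded stations. Its constant depends only on the number of classes at a station, the spread of the mean service times within a station, and the expected number of visits of a job to one class or station. Suppose these local quantities are bounded. Then processor sharing and a fixed server assignment are optimal up to a constant factor whenever the values $\rho_j/(1-\rho_j)$ are comparable, however large the network is. For arbitrary loads they are optimal up to a factor $O(\sqrt{\log J})$. A line of stations with cross traffic shows that this order is sharp up to a factor $(\log\log J)^2$.

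**Keywords**

Multiclass queueing network, average cost, processor sharing, performance guarantee, Gaussian measure

## 1 Introduction

Bäuerle (2002) showed that the fluid model of a controlled Markovian network gives a lower bound for its finite horizon and discounted cost. Her main criterion is the average cost, and there the fluid bound is zero. She also showed that a fixed assignment of the servers stabilizes every multiclass network which satisfies the usual traffic conditions. This leaves a basic question open. How far is such a simple rule from the optimum, and hence how much can be gained by optimal control at all?

Exact optimization is intractable for general network models (Papadimitriou/Tsitsiklis (1999)). Brownian models and workload relaxations describe good policies for a fixed network as its load tends to one. See Harrison (1988), Harrison/Wein (1989), Meyn (2003, 2005), and Ata et al. (2026) for recent computational work. They give no estimates which are uniform in the size of the network. Lower bounds at a fixed load come from quadratic or piecewise linear test functions (Bertsimas et al. (1994, 2001), Kumar/Kumar (1994), Bertsimas/Niño-Mora (1999)). Product form networks have been compared with such universal lower bounds for particular packet networks and switches (Stamoulis/Tsitsiklis (1994), Shah et al. (2014)).

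The difficulty is that the congestion of different stations need not add up. A job waiting upstream is unfinished work for all stations on its route, so a good policy may use one queue to store the backlog of many stations. We show that this saves surprisingly little.

Let $G^*$ be the minimal average number of jobs. By Little's law it is proportional to the minimal mean delay. Number the stations so that $\rho_1\ge\dots\ge\rho_J$, and put $L_j=\rho_j/(1-\rho_j)$. Processor sharing has cost $G^{ps}=\sum_jL_j$. Let $d$ be the largest number of classes at a station and let $\chi$ be the local parameter defined in (1) below. For networks with deterministic routes and one service rate per station we have $\chi\le d$. Throughout, $\kappa$ denotes a universal constant which may change from line to line. We prove the following.

(i) Every Markovian multiclass network with $\rho_1<1$ satisfies

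$$G^*\ge\frac1{\kappa\chi}\max_n\, nL_n,\qquad G^*\ge\frac1{\kappa\chi\sqrt{\log 2d}}\Big(\sum_n nL_n^2\Big)^{1/2}.$$

(ii) Hence $G^{ps}\le\kappa\chi G^*$ if all stations have the same load, and $G^{ps}\le\kappa\chi\sqrt{\log 2d\,\log 2J}\;G^*$ for arbitrary loads. A fixed server assignment loses at most a further factor $d$.

(iii) There are networks with $d=2$ and $\chi=\sqrt2$ in which $G^{ps}/G^*\ge\sqrt{\log J}/(\kappa(\log\log J)^2)$. The linear dependence on $\chi$ in the first bound of (i) cannot be improved in general.

(iv) No polynomial test function which is valid for all admissible actions can prove (i), even for identical queues in tandem.

As far as we know, these are the first guarantees of this kind with a subpolynomial dependence on the number of stations and no dependence on the load. They concern equal holding costs, and the universal constants are large.

Bäuerle obtains her bound by taking expectations in the linear system equations. We first multiply the equation for the workload of station $j$ by a random weight which follows the recent service fluctuations of that station. No policy can remove the resulting correlation. The weights are chosen so that their sum along the remaining route of any job is bounded in expectation. The correlation can then only be produced by many jobs.

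The existence of such weights is a discrepancy problem. For deterministic routes it is close to the partial colouring of permutations in Spencer et al. (2001), and we use Gaussian measure in the way familiar from that field (cf. Giannopoulos (1997)). Talagrand's (1996) triangular transport then lets us treat stations with different time scales simultaneously.

Section 2 contains the model. The weights are constructed in sections 3 and 4. Section 5 gives the lower bounds and their consequences, and section 6 discusses their sharpness.

## 2 The scheduling problem

There are $K$ classes, and $C(j)$ is the set of classes served at station $j$. Class $k$ has external Poisson arrivals of rate $\alpha_k$ and exponential service times with mean $m_k=1/\mu_k$. After service a job moves to class $l$ with probability $p_{kl}$, and otherwise leaves. The matrix $P=(p_{kl})$ is transient, so $N=(I-P)^{-1}$ contains the expected numbers of visits. We assume that $\lambda=\alpha N$ is strictly positive and that

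$$\rho_j=\sum_{k\in C(j)}\lambda_km_k<1,\qquad j=1,\dots,J.$$

In state $x\in\mathbb N_0^K$ the admissible actions are

$$D(x)=\Big\{u\ge0\ \Big|\ \sum_{k\in C(j)}u_k\le1\text{ for all }j,\quad u_k=0\text{ if }x_k=0\Big\}.$$

Under action $u$, class $k$ completes services at rate $\mu_ku_k$. A *policy* is any non-anticipating, possibly randomized, choice of admissible actions. Preemption and idling are allowed. A *decision rule* is a policy of the form $f(X(t-))$. With $|x|=\sum_kx_k$, the cost of a policy is

$$\limsup_{T\to\infty}\frac1T\,E\int_0^T|X(t)|\,dt,$$

and $G^*$ is the infimum over all policies and initial states.

Put $\bar m_j=\max_{k\in C(j)}m_k$ and $v_j=\sum_{k\in C(j)}\lambda_km_k^2$. The local parameters are

$$d=\max_j|C(j)|,\qquad s=\max_j\frac{\rho_j\bar m_j}{v_j},\qquad r=\max_kN_{kk},\qquad \bar r=\max_{j,k}\sum_{l\in C(j)}N_{kl},$$

and we set

$$\chi=s^3\sqrt{d\,r\,\bar r}.\tag{1}$$

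The number $s\ge1$ compares the longest mean service time at a station with the load-weighted average. It is bounded if the mean service times within each station are comparable. It is also bounded, for arbitrary service rates, if every class carries a fixed fraction of the load of its station.

The numbers $r$ and $\bar r$ bound the expected visits of a job to one class and to one station, and $r\le\bar r\le dr$. If no job can return to a class, as in a re-entrant line, then $r=1$. The length of the routes does not enter, and neither do ratios of rates at different stations.

**Lemma 1:**

For every policy with finite cost $G$ there are a decision rule $f$ and an invariant distribution $\pi$ of its state process such that

$$\sum_x\pi(x)|x|\le G,\qquad \sum_x\pi(x)f_k(x)=\lambda_km_k.$$

In particular $G^*\ge\sum_j\rho_j$.

**Proof:** The expected occupation measures of state and action on $[0,T]$, divided by $T$, are tight. Take a limit point. Let $\pi$ be its state marginal and $f(x)\in D(x)$ the conditional mean of the action. Fatou's lemma gives the first assertion.

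The intensities are bounded and affine in the action. Dynkin's formula for the indicator of a single state therefore shows that $\pi$ is invariant under $f$. Since $\pi$ has a finite mean, the mean drift under $\pi$ vanishes. So the mean completion rates solve the traffic equation, which is the second assertion. Finally $f_k(x)\le x_k$. $\square$

We compare $G^*$ with two decision rules. *Processor sharing* gives a non-empty class $k\in C(j)$ the share $x_k/\sum_{l\in C(j)}x_l$. The *fixed assignment* gives it the share $\lambda_km_k+(1-\rho_j)/|C(j)|$. This is the rule of Theorem 5 in Bäuerle (2002), with the spare capacity chosen separately at each station.

**Lemma 2:**

The costs of these rules are $G^{ps}=\sum_jL_j$ and $G^{fix}=\sum_j|C(j)|L_j\le d\,G^{ps}$.

**Proof:** The first is the product form formula of Baskett et al. (1975). Under the second rule we have a Jackson network in which class $k\in C(j)$ has mean queue length $\lambda_km_k|C(j)|/(1-\rho_j)$. $\square$

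If the service rate depends only on the station, first-in-first-out service also has cost $G^{ps}$ (Kelly (1975)).

## 3 Bounded combinations of workloads

Let $w_{jk}=\sum_{l\in C(j)}N_{kl}m_l$ be the expected remaining work of a class $k$ job at station $j$. It satisfies

$$w_{jk}=m_k1_{[k\in C(j)]}+\sum_lp_{kl}w_{jl}.\tag{2}$$

The workload of station $j$ is $W_j(t)=\sum_kw_{jk}X_k(t)$. For a set $A$ of stations and $\eta\in\mathbb R^A$ define $\theta(\eta)\in\mathbb R^K$ by

$$\theta_k(\eta)=\sum_{j\in A}\eta_j\frac{w_{jk}}{\bar m_j},\qquad\text{so that}\qquad\theta(\eta)\cdot X(t)=\sum_{j\in A}\eta_j\frac{W_j(t)}{\bar m_j}.$$

Thus $\theta_k(\eta)$ is the expected total reward of a job which starts in class $k$ and earns $\eta_jm_l/\bar m_j$ at each visit to a class $l\in C(j)$, $j\in A$.

For a set $Z$ of classes let $H_Z$ be the hitting matrix of the routing chain. Its $(k,l)$ entry is the probability that a job starting in $k$ first meets $Z$ in $l$, where time zero counts. It is substochastic. If $Z$ contains all classes of the stations in $A$, then

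$$\theta(\eta)=H_Z\theta(\eta).\tag{3}$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^A$, and put

$$a=6s^{1/4},\qquad R=3000\sqrt{s\,d\,r\,\bar r},$$

$$\mathcal K_A=\{\eta\in[-a,a]^A\mid|\theta_k(\eta)|\le R\text{ for all }k\}.$$

**Lemma 3:**

If $|A|=n$, then $-\log\gamma(\mathcal K_A)\le n/(64s)$.

**Proof:** We use two facts. By Šidák's (1967) inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. And a centred normal variable $\zeta$ with variance $\sigma^2$ satisfies $P(|\zeta|>t)\le e^{-t^2/2\sigma^2}$, hence

$$-\log P(|\zeta|\le t)\le\log(1+8\sigma^4/t^4).\tag{4}$$

Let $Z_0$ be the set of classes of the stations in $A$, so $|Z_0|\le dn$. Obtain $Z_{i+1}$ from $Z_i$ by keeping each element independently with probability $1/2$. These sets are eventually empty. Write $H_i=H_{Z_i}$ and $\zeta^i=\theta-H_{i+1}\theta$. From (3) and $H_iH_{i+1}=H_{i+1}$ we get $\theta=\sum_{i\ge0}H_i\zeta^i$, and therefore

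$$\max_k|\theta_k|\le\sum_{i\ge0}\max_{k\in Z_i}|\zeta^i_k|.\tag{5}$$

The number $\zeta^i_k$ is the expected reward earned before the job meets $Z_{i+1}$. It is a linear form in $\eta$ with coefficients in $[0,\bar r]$. The sum of the coefficients is at most the expected number of visits to $Z_0$ before $Z_{i+1}$ is met. This is at most $r$ times the expected number $V_{ik}$ of distinct classes of $Z_0$ visited before then. So the variance of $\zeta^i_k$ under $\gamma$ satisfies $\sigma_{ik}^2\le r\bar rV_{ik}$.

Condition on $k\in Z_i$ and on the path of the job. Every other class of $Z_0$ on the path belongs to $Z_{i+1}$ independently with probability $2^{-i-1}$. The number of distinct classes in question is therefore dominated by a geometric variable with second moment at most $8\cdot4^i$. By Jensen's inequality,

$$E[\sigma_{ik}^4\mid k\in Z_i]\le8(r\bar r)^24^i.$$

Choose the integer $i_0$ with $1024sd\le2^{i_0}<2048sd$, and put

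$$t_i=(8r\bar r\,2^{i_0})^{1/2}\,2^{-|i-i_0|/8}.$$

Then $\sum_it_i\le R$. By (5), $\mathcal K_A$ contains the intersection of the slabs $|\eta_j|\le a$ for $j\in A$ and $|\zeta^i_k|\le t_i$ for $k\in Z_i$, $i\ge0$.

Apply Šidák's inequality and (4), and average over the sets $Z_i$ using the concavity of the logarithm. With $h=i-i_0$ this gives

$$-\log\gamma(\mathcal K_A)\le\frac{8n}{a^4}+\frac{dn}{2^{i_0}}\sum_{h\in\mathbb Z}2^{-h}\log\big(1+4^h2^{|h|/2}\big).$$

The terms of the series are at most $2^{h/2}$ for $h\le0$ and at most $2h2^{-h}$ for $h\ge1$. Its sum is thus less than $8$, and each of the two summands is at most $n/(128s)$. $\square$

## 4 Correlation with the service noise

Fix $f$ and $\pi$ as in Lemma 1. We construct the state process as follows. For each station take an independent Poisson process of points $(t,z)$ in $\mathbb R\times(0,\max_k\mu_k)$ with unit intensity. At a point of station $j$, class $k\in C(j)$ is drawn with probability $f_k(X(t-))$, and no class is drawn with the remaining probability. If class $k$ is drawn and $z<\mu_k$, a job of this class completes its service and is routed. Both draws use fresh independent marks.

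The process starts with distribution $\pi$, independently of everything else, at a time earlier than all time intervals used below. The *clock* of station $j$ consists of the positions of its points and one additional independent uniform variable. It does not include the marks.

We need two known results.

(T) Let $\mathcal K\subset\mathbb R^n$ be a convex body. There is a map $F$ which carries $\gamma$ to $\gamma(\cdot\mid\mathcal K)$, whose $j$-th component depends only on the coordinates $j,\dots,n$, and which satisfies

$$\int|F(g)-g|_2^2\,d\gamma\le-2\log\gamma(\mathcal K).$$

This is the Knothe–Rosenblatt map. See Talagrand (1996) and Bogachev et al. (2005).

(P) There is a universal $c_0\ge1$ with the following property. If $Y$ is Poisson with integer mean $\nu\ge1$, then $(\nu-Y)/\sqrt\nu$ can be coupled with a standard normal variable so that their $L^2$ distance is at most $c_0/\sqrt\nu$ (Rio (2009)).

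Put $\delta_0=1/(80c_0as^{3/2})$.

**Lemma 4:**

Let $A$ be a set of $n$ stations with $1-\rho_j\le\delta\le\delta_0$ for all $j\in A$. Let $\mathcal K\subset[-a,a]^A$ be a symmetric convex body which may depend measurably on the clocks of the stations outside $A$. Suppose that

$$E[-\log\gamma(\mathcal K)]\le\frac n{32s}.$$

Then there is a random vector $\eta\in\mathcal K$, determined by $\mathcal K$ and the clocks of $A$, which is symmetric given the clocks outside $A$ and satisfies

$$E[\theta(\eta)\cdot X(0)]\ge\frac n{512\,as^2\delta}.$$

**Proof:** Let $\nu=\lfloor(16as\delta)^{-2}\rfloor$, so that $\nu\ge16c_0^2s$. Put $\tau_j=\nu\bar m_j$, and label the stations of $A$ by $1,\dots,n$ so that $\tau_1\ge\dots\ge\tau_n$.

The number $Y_j$ of points of station $j$ in $(-\tau_j,0]\times(0,1/\bar m_j)$ is Poisson with mean $\nu$. Put $\bar g_j=(\nu-Y_j)/\sqrt\nu$. Let $g_j$ be the normal variable from (P), constructed from $Y_j$ and the uniform variable of the clock. The $g_j$ are independent of each other and of the clocks outside $A$.

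Define $\eta=F(g)$, with $F$ the map in (T) for $\mathcal K$. Given the clocks outside $A$, it has the symmetric distribution $\gamma(\cdot\mid\mathcal K)$. The errors $\varepsilon_j=\|\eta_j-\bar g_j\|_{L^2}$ satisfy

$$\sum_j\varepsilon_j^2\le4E[-\log\gamma(\mathcal K)]+\frac{2nc_0^2}\nu\le\frac n{4s}.\tag{6}$$

By (2), the workload changes on $(-\tau_j,0]$ according to

$$W_j(0)=\big(W_j(-\tau_j)+A_j-\tau_j\big)+U_j+I_j+M_j.$$

The terms are as follows.

- $A_j$ is the workload for station $j$ brought by external arrivals.
- $U_j$ is the routing noise. It is the sum of $w_{jl}-\sum_{l'}p_{kl'}w_{jl'}$ over all service completions in the network, where $k$ is the old class, $l$ the new one, and $w_{jl}=0$ for a departure.
- $I_j\ge0$ is the unused capacity of station $j$.
- $M_j$ is the service noise,

$$M_j=\sum_{k\in C(j)}\Big(\int_{-\tau_j}^0f_k(X(t))\,dt-m_k\cdot\#\{\text{class }k\text{ completions in }(-\tau_j,0]\}\Big).$$

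We multiply by $\eta_j$ and take expectations term by term.

Given the clocks outside $A$, the variable $\eta_j$ is a centred function of $g_j,\dots,g_n$. These depend only on points after time $-\tau_j$ and on the uniform variables. They are jointly independent of $X(-\tau_j)$, the arrivals and the clocks outside $A$. So the bracket contributes zero.

Given all clocks, $\eta_j$ is known and each summand of $U_j$ has mean zero. So $E[\eta_jU_j]=0$.

Lemma 1 gives $EI_j=(1-\rho_j)\tau_j$, hence $E[\eta_jI_j]\ge-a\delta\tau_j$.

Finally, $M_j$ and $\bar g_j$ are martingale increments. A point counted by $Y_j$ causes a completion whenever a class is drawn, because $1/\bar m_j\le\mu_k$. Common jumps due to class $k$ thus occur at rate $f_k(X(t))/\bar m_j$, and the product of the two jumps is $m_k/\sqrt\nu$. With Lemma 1 we obtain

$$E[\bar g_jM_j]=\sqrt\nu\,v_j,\qquad EM_j^2=\tau_jv_j.$$

Since $\rho_j\ge1/2$, we have $v_j/\bar m_j\ge1/(2s)$. The Cauchy–Schwarz inequality now yields

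$$\frac{E[\eta_jM_j]}{\bar m_j}\ge\sqrt\nu\Big(\frac{v_j}{\bar m_j}-\varepsilon_j\sqrt{\frac{v_j}{\bar m_j}}\Big)\ge\frac{\sqrt\nu}2\Big(\frac1{2s}-\varepsilon_j^2\Big).$$

Summing over $j$ and using (6),

$$E[\theta(\eta)\cdot X(0)]\ge\frac{n\sqrt\nu}{8s}-na\delta\nu\ge\frac{n\sqrt\nu}{16s}\ge\frac n{512\,as^2\delta}.\qquad\square$$

## 5 The lower bounds

From now on the stations are numbered so that $\rho_1\ge\dots\ge\rho_J$. Note that both $aRs^2$ and $1/\delta_0$ are at most $\kappa\chi s^{-1/4}$.

**Theorem 5:**

For every network of section 2 and every $n\le J$,

$$G^*\ge\frac{nL_n}{\kappa\chi}.$$

**Proof:** If $1-\rho_n>\delta_0$, then $nL_n\le\sum_j\rho_j/\delta_0\le G^*/\delta_0$ by Lemma 1.

Otherwise take a policy with finite cost $G$. Apply Lemma 4 with $A=\{1,\dots,n\}$, $\delta=1-\rho_n$ and $\mathcal K=\mathcal K_A$, which Lemma 3 permits. Since $\theta_k(\eta)\le R$ for all $k$,

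$$RG\ge E[\theta(\eta)\cdot X(0)]\ge\frac{nL_n}{512\,as^2}.\qquad\square$$

Theorem 5 uses one level of load at a time. We next combine the levels. To keep the combined weights bounded, we shrink the set $\mathcal K$ for each new level wherever the previous levels have come close to the bound.

**Theorem 6:**

For every network of section 2,

$$G^*\ge\frac1{\kappa\chi\sqrt{\log2d}}\Big(\sum_{n=1}^JnL_n^2\Big)^{1/2}.$$

**Proof:** For $l\ge0$ with $2^l\le J$ put $A_l=\{j\mid2^{l-1}<j\le2^l\}$ and $b_l=2^lL_{2^l}$. Then

$$|A_l|\ge2^{l-1},\qquad\sum_nnL_n^2\le2\sum_lb_l^2.$$

The levels with $1-\rho_{2^l}>\delta_0$ satisfy $\sum b_l\le2\sum_j\rho_j/\delta_0\le2G^*/\delta_0$. It remains to treat the other levels $l=0,\dots,l^*$, if there are any. Put

$$b=\Big(\sum_{l\le l^*}b_l^2\Big)^{1/2},\qquad\omega_l=b_l/b,\qquad T=4R\sqrt{\log(128ds)}.$$

Fix a policy with finite cost $G$. We construct $\eta^0,\eta^1,\dots$ successively and write

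$$S^l_k=T-\sum_{i<l}\omega_i\theta_k(\eta^i).$$

Let $\mathcal C_l$ be the set of classes of the stations $1,\dots,2^l$, so $|\mathcal C_l|\le2d|A_l|$. Given that $S^l_k>0$ for all $k$, we shall obtain $\eta^l$ from Lemma 4 with $A=A_l$, $\delta=1-\rho_{2^l}$ and

$$\mathcal K_l=\{\eta\in\mathcal K_{A_l}\mid|\theta_k(\eta)|\le S^l_k/2\text{ for }k\in\mathcal C_l\}.$$

This set depends only on the clocks of $A_0,\dots,A_{l-1}$. By (3) we have $S^l\ge H_{\mathcal C_l}S^l$, so the inequalities $|\theta_k(\eta)|\le S^l_k/2$ extend from $\mathcal C_l$ to all classes. In particular $S^{l+1}_k>0$ for all $k$, and the construction can continue.

We must check the hypothesis of Lemma 4. Under a symmetric log-concave distribution, a linear form with values in $[-R,R]$ has a symmetric unimodal law. It therefore lies in $[-t,t]$ with probability at least $\min(1,t/R)$. Impose the additional constraints of $\mathcal K_l$ one after another. Each conditioning preserves symmetry and log-concavity, so by Lemma 3

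$$-\log\gamma(\mathcal K_l)\le\frac{|A_l|}{64s}+\sum_{k\in\mathcal C_l}\log^+\frac{2R}{S^l_k}.\tag{7}$$

For fixed $k$, the sequence $S^0_k,\dots,S^l_k$ is a martingale with conditionally symmetric increments. The $i$-th increment is bounded both by $\omega_iR$ and by $\omega_iS^i_k/2$, and $\sum\omega_i^2\le1$. Azuma's (1967) inequality gives

$$P(S^l_k<2R)\le P(S^l_k<T/2)\le e^{-T^2/8R^2}.$$

For $|y|\le1/2$ we have $\frac12\big((1+y)^{-2}+(1-y)^{-2}\big)\le e^{4y^2}$. Hence $E(S^l_k)^{-2}\le e/T^2$, and so $E(2R/S^l_k)^2\le1$. By the Cauchy–Schwarz inequality,

$$E\log^+\frac{2R}{S^l_k}\le E\Big[\frac{2R}{S^l_k}1_{[S^l_k<2R]}\Big]\le e^{-T^2/16R^2}=\frac1{128ds}.$$

The expectation of (7) is thus at most $|A_l|/(32s)$, as required.

At the end, every component of $\sum_l\omega_l\theta(\eta^l)$ is less than $T$. Since $X(0)\ge0$, Lemma 4 gives

$$TG\ge\sum_{l\le l^*}\omega_lE[\theta(\eta^l)\cdot X(0)]\ge\frac{\sum_l\omega_lb_l}{1024\,as^2}=\frac b{1024\,as^2}.$$

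The assertion follows from $\sqrt{\log(128ds)}\le\kappa s^{1/4}\sqrt{\log2d}$. $\square$

**Corollary 7:**

Every network of section 2 has the following properties.

a) $G^{ps}\le\kappa\chi\sqrt{\log2d\,\log2J}\;G^*$.

b) $G^{ps}\le\kappa\chi\,(L_1/L_J)\,G^*$. More generally, if the $n$ most heavily loaded stations account for at least half of $G^{ps}$, then $G^{ps}\le\kappa\chi\,(L_1/L_n)\,G^*$.

c) If all arrival rates are multiplied by a common factor so that $\rho_1\uparrow1$, then $\limsup G^{ps}/G^*\le\kappa\chi$.

The same statements hold for $G^{fix}$ with an additional factor $d$.

**Proof:** Part a) follows from Theorem 6 and

$$\sum_nL_n\le\Big(\sum_{n\le J}\frac1n\Big)^{1/2}\Big(\sum_nnL_n^2\Big)^{1/2}.$$

Part b) follows from Theorem 5 and $G^{ps}\le2nL_1$. In c) the parameter $\chi$ does not change, and b) eventually applies to the stations of maximal load. The last statement follows from Lemma 2. $\square$

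For example, take a re-entrant line with any number of equally loaded stations. Suppose each station is visited at most $d$ times and has a single service rate. Then no policy improves the mean delay of first-in-first-out by more than the factor $\kappa d$, at any load and for any order of the visits.

**Remark:**

For positive holding costs $c_k$ the guarantees hold with the additional factor $\max c_k/\min c_k$. Some such dependence is needed. Take one station with two identical classes and costs $(1,0)$. As the load tends to one, priority to the first class has bounded cost and processor sharing does not.

## 6 Sharpness of the bounds

**A. The local parameters**

Let $q\ge2$ be an integer. A single station receives short jobs of mean $1$ at rate $1-1/q-\delta$, and long jobs of mean $q$ at rate $1/q^2$. We model a long job in one of three ways:

1. as $q$ successive classes of rate one, so that $\chi\le q+1$;
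2. as one class of rate one with $p_{kk}=1-1/q$, so that $d=2$, $s=1$ and $\chi=\sqrt2\,q$;
3. as one class of rate $1/q$, so that $d=2$, $r=\bar r=1$ and $s\le q$.

Give preemptive priority to the short jobs and serve the long ones one at a time. The mean number of short jobs is at most $q$. By the Pollaczek–Khinchine formula the mean workload is at most $2/\delta$, and each long job which has not been started contributes $q$ to it. Hence

$$G^*\le q+1+\frac2{q\delta},\qquad G^{ps}=\frac{1-\delta}\delta,$$

and $\liminf_{\delta\to0}G^{ps}/G^*\ge q/2$.

The first two versions show that the linear dependence on $\chi$ in Theorem 5 cannot be improved. The third shows that some dependence on $s$ is necessary. We do not claim that its exponent in (1) is sharp.

**B. The number of stations**

When the loads are spread over many levels, the same queues can absorb the fluctuations of all levels. These partly cancel, and the gain is unbounded.

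**Theorem 8:**

For infinitely many $J$ there is a network with $J$ stations, deterministic routes, all service rates equal to one, $d=2$ and $s=r=\bar r=1$, such that

$$\frac{G^{ps}}{G^*}\ge\frac{\sqrt{\log J}}{\kappa(\log\log J)^2}.$$

**Proof:** Let $n$ be large, and put $B=n^4$, $J=B^n-1$ and $\Lambda=4\log n$. For fixed $n$ we let $\varepsilon\to0$. All terms $o(1/\varepsilon)$ refer to this limit and are uniform in time.

Here the stations are numbered by their position in a line. Station $j$ has *level* $l$ if $B^l$ is the highest power of $B$ dividing $j$. In this case put $\delta_j=\varepsilon B^{-l}$. Through jobs arrive at rate $\alpha_0=\sqrt\varepsilon$ and visit $1,\dots,J$ in order. Local jobs arrive at station $j$ at rate $1-\alpha_0-\delta_j$ and leave after one service. Then $\rho_j=1-\delta_j$, and for small $\varepsilon$

$$G^{ps}\ge\frac{nB^n}{2\varepsilon}.\tag{8}$$

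*The policy.* Put $\varepsilon'=\varepsilon B^{-n}$. Below we define non-anticipating Lipschitz processes $h_j(t)$ with $|\dot h_j|\le\alpha_0$. Server $j$ is split into three shares:

- $1-2\alpha_0-\varepsilon'$ for local jobs;
- $\alpha_0+\dot h_j$ for local jobs;
- $\alpha_0+\varepsilon'-\dot h_j$ for through jobs.

The controller attributes each completion to a share by randomization, and simulates the completions of a share whose queue is empty. It therefore observes all potential services. The network starts empty.

Let $\xi_j$ be the centred difference between the local arrivals and the potential services of the first share. It is built from Poisson processes of total rate at most $2$. Define

$$Q_j(t)=\sup_{t'\le t}\big[\xi_j(t)-\xi_j(t')-\tfrac12\delta_j(t-t')\big],$$

with $Q_j=0$ at negative times. Time reversal and the exponential maximal inequality give

$$P(Q_j(t)>x)\le e^{-\delta_jx/4}.\tag{9}$$

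Let $y_j(t)$ be the average of $\min(Q_j,\Lambda/\delta_j)$ over $[t-\tau_j,t]$, where $\tau_j=n^{-3}\delta_j^{-2}$. Then

$$0\le y_j\le\Lambda/\delta_j,\qquad|\dot y_j|\le\Lambda n^3\delta_j.$$

Put $\beta=(\Lambda/\varepsilon)(2+\sqrt{2n\log n})$, $h_0=0$ and $h_{J+1}=\beta B^n$. We define the other $h_j$ from the highest level downwards. Suppose $h$ is known at the multiples of $B^{l+1}$, and let $\bar h$ be its linear interpolation in the station index. For $j$ of level $l$ let $\sigma_j$ be the slope of $\bar h$ at $j$, and set

$$h_j=\bar h_j+\psi_jy_j,\qquad\psi_j=\min\big(1,(\varepsilon\sigma_j/\Lambda-1)^+\big).$$

*Properties of $h$.* Each step changes a slope by at most $\Lambda/\varepsilon$, and only if that slope exceeds $\Lambda/\varepsilon$. Hence

$$0\le h_1\le\dots\le h_J\le\beta B^n.\tag{10}$$

Fix a time and choose one of the $B^n$ unit intervals uniformly at random. The slopes of the successive interpolations on this interval form a martingale which starts at $\beta$. By Azuma's inequality, at most a fraction $1/n$ of the stations of each level have $\sigma_j<2\Lambda/\varepsilon$, that is, $\psi_j<1$.

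Let $D_l$ be the supremum of $|\dot h_j|$ over time and over the multiples $j$ of $B^l$. Then $D_n=0$ and

$$D_l\le(1+2/B)D_{l+1}+\Lambda n^3\varepsilon B^{-l},$$

so $D_l\le2\Lambda n^3\varepsilon B^{-l}$. Thus $|\dot h_j|\le\alpha_0$ for small $\varepsilon$. For large $n$, the interpolation used at station $j$ satisfies

$$\Big|\frac d{dt}\bar h_j\Big|\le\frac{2\Lambda\delta_j}n\le\frac{\delta_j}8.\tag{11}$$

*Small noise terms.* We use repeatedly that $E(O-y)^+\le EO^4/y^3$ for $O\ge0$ and $y>0$. Let $Z$ be a compensated counting process with intensity at most $3\alpha_0$. By the Burkholder inequalities, its oscillation on an interval of length $u\ge1/\alpha_0$ has fourth moment at most $\kappa(\alpha_0u)^2$.

Let $0<\varepsilon''\le\alpha_0$. Summing over the intervals which end at $t$ and have lengths $2^i\alpha_0/(\varepsilon'')^2$, $i\ge0$, gives

$$E\sup_{t_1\le t_2\le t}\big[|Z(t_2)-Z(t_1)|-\varepsilon''(t-t_1)\big]\le\kappa\alpha_0/\varepsilon''.\tag{12}$$

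This is $o(1/\varepsilon)$ whenever $\varepsilon''$ is a fixed multiple of $\varepsilon$.

*Through jobs.* By the usual formula for queues in series, their number at time $t$ is a supremum over $0\le t_1\le\dots\le t_{J+1}=t$. The quantity maximized is the number of arrivals in $(t_1,t]$, minus the sum over $j$ of the potential through services of station $j$ in $(t_j,t_{j+1}]$. Its compensator is

$$-\varepsilon'(t-t_1)+h_J(t)-h_1(t_1)+\sum_{j<J}\big(h_j(t_{j+1})-h_{j+1}(t_{j+1})\big).$$

By (10) this is at most $\beta B^n-\varepsilon'(t-t_1)$. Apply (12) to the $J+1$ martingale parts with $\varepsilon''=\varepsilon'/(J+1)$. The mean number of through jobs is at most $\beta B^n+o(1/\varepsilon)$.

*Local jobs.* The local queue at station $j$ is the reflection at zero of

$$\xi_j(t)-Z_j(t)-(\delta_j-\varepsilon')t-h_j(t)+h_j(0),$$

where $Z_j$ is the compensated potential service of the second share. We drop the index $j$. Let $O(t)$ be the oscillation of $Q$ on $[t-\tau,t]$. Then

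$$\xi(t)-\xi(t')-\tfrac12\delta(t-t')\le Q(t)-Q(t'),\qquad\psi(t')y(t')-Q(t')\le O(t').$$

Split the drift $\delta-\varepsilon'\ge7\delta/8$ into $\delta/2$ for $\xi$ and $\delta/8$ for each of $\bar h$, $Z$ and $O$. By (11) and (12), the mean local queue is at most

$$E[Q(t)-\psi(t)y(t)]+E\sup_{t'\le t}\big[O(t')-\tfrac18\delta(t-t')\big]+o(1/\varepsilon).$$

Reflection does not increase oscillations. So the oscillation of $Q$ on an interval of length $2\tau$ has fourth moment at most $\kappa\tau^2$. Cover $[0,t]$ by intervals of length $\tau$. With $y_0=1/(n\delta)$, the second expectation is at most

$$y_0+\kappa\tau^2\sum_{i\ge0}(y_0+i\delta\tau/8)^{-3}\le\frac\kappa{n\delta}.$$

For the first expectation we use

$$Q-\psi y\le O+(Q-\Lambda/\delta)^++(\Lambda/\delta)1_{[\psi<1]}.$$

The first two terms have mean at most $\kappa/(n\delta)$, by the moment bound and (9). The indicator is one for at most a fraction $1/n$ of each level. On each of the $n$ levels the sum of the $1/\delta_j$ is at most $B^n/\varepsilon$. Hence the mean number of local jobs is at most $\kappa\Lambda B^n/\varepsilon+o(1/\varepsilon)$.

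Altogether $G^*\le\kappa\sqrt n(\log n)^{3/2}B^n/\varepsilon$ for small $\varepsilon$. The assertion follows from (8) and $\log(J+1)=4n\log n$. $\square$

**C. Polynomial test functions**

The usual way to certify a lower bound $g$ is to find a function $p$ with

$$g\le|x|+\sum_{x'}q(x,u,x')p(x')\qquad\text{for all }x\text{ and }u\in D(x),\tag{13}$$

where $q$ is the generator. The linear program of Bertsimas et al. (1994) corresponds to quadratic $p$. Polynomials of higher degree do not recover Theorem 5.

**Proposition 9:**

Consider $J$ single-class stations in tandem with arrival rate $\rho<1$ and service rates one. If (13) holds for a polynomial $p$ of any degree, then $g\le\rho/(1-\rho)+2J$. In contrast, Theorem 5 gives $G^*\ge J\rho/(\kappa(1-\rho))$.

**Proof:** Let $b(u)$ be the drift under action $u$. The vectors $b(u)$, $u\in[0,1]^J$, fill a neighbourhood of zero. Suppose $p$ has degree at least three and leading homogeneous part $\hat p$. Let $x\to\infty$ along a ray through a strictly positive integer vector $x_0$. Then (13) gives $\nabla\hat p(x_0)\cdot b(u)\ge0$ for all $u$, so $\nabla\hat p(x_0)=0$. This cannot hold for all $x_0$.

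Thus $p$ has a constant Hessian $\Gamma$. Write $\mathbf 1$ for the vector of ones and $e_k$ for the unit vectors. Taking $x=\mathbf 1+ie_k$ with $i\to\infty$ gives $1+(\Gamma b(u))_k\ge0$. The choices $u=\mathbf 1$ and $u=\rho(\mathbf 1-e_{k-1})$ yield

$$\Gamma_{11}\le\frac1{1-\rho},\qquad\rho(\Gamma_{kk}-\Gamma_{k,k-1})\le1\quad(k\ge2).$$

At $x=\mathbf 1$ and $u=\rho\mathbf 1$ the drift vanishes, and (13) becomes

$$g\le J+\rho\Gamma_{11}+\rho\sum_{k\ge2}(\Gamma_{kk}-\Gamma_{k,k-1})\le\frac\rho{1-\rho}+2J.$$

For this network $\chi=1$, which gives the last statement. $\square$

## References

[1] Ata B, Guang J, Harrison JM and Si N (2026) Diffusion-based policies for dynamic control of stochastic processing networks. arXiv:2608.14289.

[2] Azuma K (1967) Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19** 357-367.

[3] Baskett F, Chandy KM, Muntz RR and Palacios FG (1975) Open, closed, and mixed networks of queues with different classes of customers. *J. ACM* **22** 248-260.

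[4] Bäuerle N (2002) Optimal control of queueing networks: an approach via fluid models. *Adv. Appl. Probab.* **34** 313-328. Theorem numbers refer to the preprint *Optimal control of stochastic networks - an approach via fluid models*, University of Ulm.

[5] Bertsimas D, Gamarnik D and Tsitsiklis JN (2001) Performance of multiclass Markovian queueing networks via piecewise linear Lyapunov functions. *Ann. Appl. Probab.* **11** 1384-1428.

[6] Bertsimas D and Niño-Mora J (1999) Optimization of multiclass queueing networks with changeover times via the achievable region approach: Part II, the multi-station case. *Math. Operations Res.* **24** 331-361.

[7] Bertsimas D, Paschalidis IC and Tsitsiklis JN (1994) Optimization of multiclass queueing networks: polyhedral and nonlinear characterizations of achievable performance. *Ann. Appl. Probab.* **4** 43-75.

[8] Bogachev VI, Kolesnikov AV and Medvedev KV (2005) Triangular transformations of measures. *Sb. Math.* **196** 309-335.

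[9] Giannopoulos AA (1997) On some vector balancing problems. *Studia Math.* **122** 225-234.

[10] Harrison JM (1988) Brownian models of queueing networks with heterogeneous customer populations. In *Stochastic Differential Systems, Stochastic Control Theory and Applications*, Springer-Verlag, New York 147-186.

[11] Harrison JM and Wein LM (1989) Scheduling networks of queues: heavy traffic analysis of a simple open network. *Queueing Systems* **5** 265-280.

[12] Kelly FP (1975) Networks of queues with customers of different types. *J. Appl. Probab.* **12** 542-554.

[13] Kumar S and Kumar PR (1994) Performance bounds for queueing networks and scheduling policies. *IEEE Transactions on Automatic Control* **39** 1600-1611.

[14] Meyn SP (2003) Sequencing and routing in multiclass queueing networks. Part II: Workload relaxations. *SIAM J. Control Optim.* **42** 178-217.

[15] Meyn SP (2005) Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems* **50** 255-297.

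[16] Papadimitriou CH and Tsitsiklis JN (1999) The complexity of optimal queuing network control. *Math. Operations Res.* **24** 293-305.

[17] Rio E (2009) Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* **45** 802-817.

[18] Shah D, Walton NS and Zhong Y (2014) Optimal queue-size scaling in switched networks. *Ann. Appl. Probab.* **24** 2207-2245.

[19] Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626-633.

[20] Spencer J, Srinivasan A and Tetali P (2001) The discrepancy of permutation families. Manuscript.

[21] Stamoulis GD and Tsitsiklis JN (1994) The efficiency of greedy routing in hypercubes and butterflies. *IEEE Transactions on Communications* **42** 3051-3061.

[22] Talagrand M (1996) Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587-600.
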